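\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The limits of strong freezing in the binary perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gong and Li proved that the binary perceptron is strongly frozen for every disorder law with mean zero and unit variance: almost every solution is at linear Hamming distance from all the others. We show that the second moment is the exact limit of this theorem. We work at zero margin, where the disorder needs no normalization. For every nondecreasing $\psi(x)=o(x^2)$ we construct a symmetric law with $\EE\psi(|X|)<\infty$ such that, along a sequence of dimensions and at every density below the Gaussian capacity, there are exponentially many solutions and almost all of them have another solution within distance $o(n)$. For symmetric laws with a finite $p$th moment, $1<p<2$, the isolation radius that can be guaranteed is $n^{2-2/p+o(1)}$. Without symmetry no radius can be guaranteed: for one centered law with all moments below two, almost all solutions form a single connected cluster, again along a sequence of dimensions. Finally, for sparse Gaussian patterns with $d\gg\log n$ nonzero entries on average, at densities below the Gaussian capacity, strong freezing sets in when $d$ is of order $\log^2n$. Our main tool is a switching argument that gives a converse to the FKG bound of Gong and Li.
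\end{abstract}

\section{Introduction}

Many properties of a disordered system depend on the law of the disorder only through a few of its moments. For each such property one would like to know where this universality ends, and what takes its place. We study this question for the geometry of the binary perceptron, the set of vertices of the hypercube that lie in an intersection of random half-spaces.

Starting from the replica analysis of Krauth and M\'ezard \cite{KM89}, physicists predicted that a typical solution of this model is far from every other solution \cite{HWK13,HK14}. The prediction was first proved for a symmetric variant of the model \cite{PX24,ALS21}. Gong and Li \cite{GL26} recently proved it for the original model, assuming only that the disorder has mean zero and unit variance. They explain the phenomenon by the density of the constraints, each of which involves all the variables. This raises two questions. How many moments does freezing need, and how dense do the constraints have to be?

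\subsection{The model}

Fix a density $\alpha>0$, and let $m=\lfloor\alpha n\rfloor$ and $\Sigma_n=\{-1,+1\}^n$. Let $G\in\mathbb R^{m\times n}$ have rows $g_a$ and i.i.d.\ entries distributed as a random variable $X$ with law $\nu$. The solution set and the partition function are
\[
 S=S(G)=\{\sigma\in\Sigma_n:\ \ip{g_a}{\sigma}\ge0\text{ for all }a\le m\},\qquad Z=Z(G)=|S(G)|.
\]
This is the asymmetric binary perceptron at zero margin. It does not change when $X$ is rescaled, so it makes sense for every $\nu$.

Let $\alpha_\star$ be the supremum of the densities at which the model with standard Gaussian disorder has a solution with high probability. Then $0<\alpha_\star\le1$ \cite{Tal11}. By \cite{DS25,NS23,Hua24} and the computer-assisted verification in \cite{Shm26}, it is the Krauth--M\'ezard value $0.833\ldots$, but we do not use this.

A solution is \emph{isolated up to distance $r$} if no other solution lies within Hamming distance $r$ of it. Let $R_r$ be the fraction of solutions that are not isolated up to distance $r$, with $R_r=0$ if $Z=0$. \emph{Strong freezing} is the statement that $R_{\lfloor\delta n\rfloor}\to0$ in probability for some $\delta>0$. By \cite[Theorem~1.1]{GL26}, it holds at every density when $\nu$ is a fixed law with $\EE X=0$ and $0<\EE X^2<\infty$.

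\subsection{The limits of strong freezing}

Our first result shows that no weaker moment condition suffices, even for symmetric laws.

\begin{theorem}\label{thm:variance}
Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(x)=o(x^2)$ as $x\to\infty$. There are an integrable symmetric law $\nu$ with $\EE\psi(|X|)<\infty$, an infinite set $\mathcal N\subseteq\mathbb N$ and radii $r=o(n)$ with the following property. For every $\alpha<\alpha_\star$, as $n\to\infty$ in $\mathcal N$, we have $Z\ge e^{\Omega(n)}$ with high probability and $R_r\to1$ in probability.
\end{theorem}

For symmetric laws some isolation survives below the second moment, and we determine its exponent.

\begin{theorem}\label{thm:p}
Let $1<p<2$.
\begin{itemize}
\item[(a)] Let $\nu$ be symmetric with $0<\EE|X|^p<\infty$, and let $\alpha>0$. There are $\delta,c>0$ such that for all large $n$,
\[
 \EE R_r\le\exp(-cn^{1-1/p}),\qquad r=\lfloor\delta n^{2-2/p}/\log^2n\rfloor .
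\]
\item[(b)] There are a symmetric law $\nu$ with $\EE|X|^p<\infty$ and an infinite set $\mathcal N$ such that, for every $\alpha<\alpha_\star$ and $\zeta>0$, as $n\to\infty$ in $\mathcal N$, we have $Z\ge e^{\Omega(n)}$ with high probability and $R_r\to1$ in probability for $r=\lfloor n^{2-2/p+\zeta}\rfloor$.
\end{itemize}
\end{theorem}

In the class of centered laws, which is the class considered in \cite{GL26}, the loss of isolation is abrupt. A \emph{cluster} is a connected component of $S$ under single coordinate flips.

\begin{theorem}\label{thm:giant}
There are a law $\nu$, with $\EE X=0$ and $0<\EE|X|^p<\infty$ for all $1\le p<2$, and an infinite set $\mathcal N$ with the following property. For every $\alpha>0$, with high probability as $n\to\infty$ in $\mathcal N$, we have $Z=2^{n-o(n)}$ and a single cluster contains a $1-o(1)$ fraction of the solutions.
\end{theorem}

We turn to the second question. In the next theorem each constraint involves $d$ variables on average. Every variable appears in many constraints as soon as $d\gg\log n$, but freezing requires $d$ to be much larger.

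\begin{theorem}\label{thm:sparse}
Let $X$ be standard Gaussian with probability $d/n$ and zero otherwise, where $d\le n$ and $d/\log n\to\infty$. Let $\alpha<\alpha_\star$. Then $Z\ge e^{\Omega(n)}$ with high probability, and there is $C=C(\alpha)$ such that the following hold.
\begin{itemize}
\item[(a)] If $d\ge C\log^2n$, then strong freezing holds.
\item[(b)] If $d=o(\log^2n)$, then with high probability all but an $o(1)$ fraction of the solutions have $n^{1-o(1)}$ other solutions at Hamming distance one.
\end{itemize}
\end{theorem}

All our symmetric examples come from one phase diagram. Let $1\le d\le n$ and $0\le\varepsilon\le1/2$. We call the disorder \emph{two-scale} with parameters $(d,\varepsilon)$ if $X=s\gamma$, where $\gamma$ is standard Gaussian, $s$ is independent of $\gamma$, and
\[
 \PP(s=1)=d/n,\qquad \varepsilon^2/\sqrt n\le s\le\varepsilon/\sqrt n\quad\text{on }\{s\ne1\}.
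\]
An entry is \emph{large} if $s=1$ and \emph{small} otherwise. The law may depend on $n$, and $n$ may run through a subsequence. We always assume that
\begin{equation}\label{eq:standing}
 L:=\log\min\{n,\varepsilon^{-2}\}\to\infty\qquad\text{and}\qquad d/L\to\infty .
\end{equation}

\begin{theorem}\label{thm:two}
Let the disorder be two-scale and satisfy \eqref{eq:standing}, and let $\alpha<\alpha_\star$. Then $Z\ge e^{\Omega(n)}$ with high probability, and there is $C=C(\alpha)$ such that the following hold.
\begin{itemize}
\item[(a)] If $d\ge CL^2$, then strong freezing holds.
\item[(b)] If $d=o(L^2)$ and $\zeta\in(0,1/2)$, then $R_r\to1$ in probability for $r=2\lceil ne^{-(1-\zeta)L}\rceil$.
\end{itemize}
\end{theorem}

\subsection{Outline of the proof}

Let $\Delta(k)$ be the probability that one constraint separates two configurations at distance $k$. The argument of \cite{GL26} excludes solutions at distance $k$ from a typical solution when $m\Delta(k)$ is large compared with $\log\binom nk$. In Section~\ref{sec:fkg} we use it to prove parts (a) of our theorems.

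For two-scale disorder and small $k$, the large entries contribute about $k\sqrt d$ to $m\Delta(k)$, and the small entries contribute at most about $\varepsilon\sqrt{nk}$. If $d\ll L^2$, both are less than $\log\binom nk$ when $k$ is slightly above $ne^{-L}$. The main task is to show that solutions really appear at such distances. As in \cite{GL26}, we must do so without comparing $Z$ with $\EE Z$. There are three steps.

First, Section~\ref{sec:one} shows that moving the margin of one constraint by $x$ changes a truncation of $\log Z$ by $O(x)$ on average.

Second, a typical solution has many \emph{free} coordinates, whose large entries all lie in constraints with ample slack. A given column has only $O(\sqrt d)$ offending entries on average. We move them to other columns, keeping the solution valid. This changes both $Z$ and the probability of the instance by a factor $e^{o(L)}$ at most, and it creates at most one new free coordinate. Since the columns are exchangeable, there must have been $ne^{-o(L)}$ free coordinates to begin with.

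Third, flipping $k$ free coordinates usually violates only $o(k)$ constraints. If typical solutions were isolated up to distance $2k$, these near-solutions would all be distinct. They would then be more numerous than the first step allows.

We obtain a fixed law by superposing two-scale laws designed for widely separated dimensions. Theorem~\ref{thm:giant} uses a different mechanism, explained in Section~\ref{sec:giant}.

\subsection{Discussion and related work}

\paragraph{Freezing and its absence.}
In constraint satisfaction problems of bounded degree, freezing is partial and starts at a positive density \cite{AC08}. Theorem~\ref{thm:sparse} locates the degree at which the behavior of the dense perceptron takes over. Large connected clusters are known to exist in the dense perceptron \cite{ALS22}, but they hold a vanishing fraction of the solutions. Our results concern almost all solutions. Replica computations indicate that freezing also disappears if the uniform measure is replaced by a smooth Gibbs weight \cite{MPZ26}. We keep the hard constraints and the uniform measure, and change only the disorder.

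\paragraph{Sources of the methods.}
Proposition~\ref{prop:GL} is due to Gong and Li. Lemma~\ref{lem:tail} adapts Talagrand's estimate for adding one half-space \cite{Tal11}; see also \cite{BNSX22,NS23}. The monotonicity in Lemma~\ref{lem:margin} is the one used by Chernozhukov, Chetverikov and Kato \cite{CCK15} for the density of a Gaussian maximum. Lemma~\ref{lem:many} follows the scheme of smoothing and replacement by which Nakajima and Sun \cite{NS23} proved universality for subgaussian disorder. Switchings are a classical tool for random graphs, and the last step is modeled on the sphere-packing bound for codes.

\paragraph{What remains open.}
Our fixed laws have irregular tails, and their conclusions hold along a subsequence, which is enough to refute strong freezing. Heavy tails alone would not do: a symmetric stable law of index $p>1$ has $\Delta(k)\ge c(k/n)^{1/p}$ by scaling, and Proposition~\ref{prop:GL} then gives strong freezing. We do not know whether the transition in Theorem~\ref{thm:sparse} occurs at a sharp constant multiple of $\log^2n$.

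\section{Isolation by the FKG inequality}\label{sec:fkg}

In this section $\nu$ is symmetric. The probability that one constraint accepts exactly one of $\sigma$ and $\tau$ then depends only on their distance $k$, and we denote it by $\Delta(k)$.

\begin{proposition}[{\cite[Proposition~2.2]{GL26}}]\label{prop:GL}
For every symmetric $\nu$ and all $m,r\ge1$,
\[
 \EE R_r\le3\sqrt m\sum_{k=1}^r\binom nk e^{-m\Delta(k)/2}.
\]
\end{proposition}

The moment assumptions of \cite{GL26} play no role in this proposition, as a summary of its proof shows. With a Poisson number of rows of mean $m$, the numbers of rows defining the various subsets of $\Sigma_n$ are independent. Harris's inequality, applied conditionally on $\sigma\in S$, gives
\[
 \EE[\ind\{\sigma,\tau\in S\}/Z]\le e^{-m\Delta(k)/2}\,\EE[\ind\{\sigma\in S\}/Z].
\]
One sums over $\sigma$ and $\tau$ and conditions on having exactly $m$ rows, an event of probability at least $1/(3\sqrt m)$.

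\begin{proof}[Proof of Theorem~\ref{thm:p}(a)]
Constants here depend on $\nu$, $p$ and $\alpha$. We have $\Delta(k)=\PP(-|V|\le U<|V|)$, where $U$ and $V$ are independent sums of $n-k$ and $k$ copies of $X$. Fix $x_0>0$ such that both $\{|X|\ge x_0\}$ and $\{|X|\le x_0\}$ have positive probability.

For a small $c_0\in(0,x_0]$ and $v=\max\{x_0,c_0\sqrt k\}$, we have $\PP(|V|\ge v)\ge c$ for all $k$. Indeed, for large $k$ the squares of the summands add up to at least $4c_0^2k$ with probability at least $1/2$, and the Paley--Zygmund inequality applies to their random signs. For the finitely many other $k$, use the event that every summand is at least $x_0$.

By symmetry we can write $U=U_1-U_2+X_0$ with independent terms, where $U_1$ and $U_2$ are sums of $\lfloor(n-k)/2\rfloor$ copies of $X$, and $X_0$ is zero or a copy of $X$. Conditioning on the absolute values of the summands gives $\EE|U_1|^p\le\EE(\sum_iX_i^2)^{p/2}\le n\EE|X|^p$. Hence $\PP(|U_1|\le a)\ge1/2$ for some $a=Cn^{1/p}\ge v$. Cover $[-a,a]$ by at most $3a/v$ disjoint half-open intervals of length $v$. By Cauchy--Schwarz, $U_1$ and $U_2$ fall in the same interval with probability at least $v/(12a)$. Therefore $\PP(0\le U_1-U_2<v)\ge v/(24a)$, and
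\[
 \Delta(k)\ge\PP(|V|\ge v)\,\PP(-x_0\le X_0\le0)\,\PP(0\le U_1-U_2<v)\ge c\sqrt k\,n^{-1/p}.
\]
For $k\le r$ we have $\log\binom nk\le k\log n\le\sqrt{\delta k}\,n^{1-1/p}$. The claim follows from Proposition~\ref{prop:GL} when $\delta$ is small.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:two}(a) and~\ref{thm:sparse}(a)]
Let $s\in\mathbb R^n$ be the vector of scales of one row, and $s_D$ its restriction to a set $D$ of size $k=tn$. Given $s\ne0$, the row separates two configurations that differ exactly on $D$ with probability $\frac2\pi\arcsin(\norm{s_D}/\norm s)$. The event $\norm{s_{D^c}}^2\le4d$ has probability at least $1/2$ and is independent of $s_D$. Thus $\Delta(k)\ge c\,\EE\min\{1,\norm{s_D}/\sqrt d\}$.

Now $\norm{s_D}^2$ is at least $\varepsilon^4t$. It is also at least the number of large entries in $D$, which is binomial with mean $td$. Hence
\[
 \Delta(k)\ge c\varepsilon^2\sqrt{t/d}\qquad\text{and}\qquad \Delta(k)\ge c\min\{\sqrt t,\ t\sqrt d\}.
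\]
We claim that $\Delta(k)\ge(7/\alpha)\,t\log(e/t)$ for $1/n\le t\le\delta$, provided $\delta$ is small and $d/L^2$ is large. This is clear if $td\ge1$. If $td<1$ and $t\ge e^{-4L}$, it follows from $\Delta(k)\ge ct\sqrt d$. If $td<1$ and $t<e^{-4L}$, then $e^L\ne n$, so $t<\varepsilon^8$. The geometric mean of the two bounds then gives $\Delta(k)\ge c\varepsilon t^{3/4}\ge ct^{7/8}$, which proves the claim.

Proposition~\ref{prop:GL} now gives $\EE R_{\lfloor\delta n\rfloor}\le3\sqrt m\sum_{1\le k\le\delta n}(en/k)^{-2k}\to0$. Theorem~\ref{thm:sparse}(a) is the case $\varepsilon=0$.
\end{proof}

\section{Changing one constraint}\label{sec:one}

In this section the disorder is two-scale, \eqref{eq:standing} holds, and $n$ is large. We regard $G$ as the array of pairs $(s_{ai},\gamma_{ai})$. For one row $(s_i,\gamma_i)_{i\le n}$, put
\[
 u_i=\frac{s_i}{\norm s},\qquad h(\sigma)=\sum_iu_i\gamma_i\sigma_i,\qquad x_i=2u_i(1+|\gamma_i|)\ind\{s_i=1\}.
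\]
For row $a$ we write $u_{ai}$, $h_a$ and $x_{ai}$, so that its constraint is $h_a(\sigma)\ge0$. A row with $s=0$ can occur only if $\varepsilon=0$. In that case $d\gg\log n$, and with high probability there is no such row. We may therefore set $u_i=n^{-1/2}$ in such a row and impose $h\ge0$ there too.

Fix $\beta\in(0,1/2)$. Constants $c,C>0$ depend only on $\alpha$ and $\beta$. Call a probability measure $\mu$ on $\Sigma_n$ \emph{spread} if its atoms are at most $e^{-\beta n}$. For a fixed spread $\mu$ and a random row, define
\[
 \phi(q)=\log(q+e^{-n}),\qquad F(x)=\phi\bigl(\mu(h\ge x)\bigr),\qquad Y=\phi(1)-F(2).
\]
Note that $0\le Y\le n+1$ and $Y\le-\log\mu(h\ge2)$.

\begin{lemma}\label{lem:tail}
For every spread $\mu$, every $i$ and every $y\ge0$,
\[
 \EE\bigl[Y^2\ind\{Y>y\}\bigm|s_i\bigr]\le Ce^{-c\min\{y,d\}}.
\]
\end{lemma}

\begin{proof}
All probabilities are conditional on $s_i$. Choose $\delta>0$ so that Hamming balls of radius $\delta n$ have at most $e^{\beta n/2}$ points. Let $1\le y\le\beta n/8$. Draw $N=\lceil e^y\rceil$ independent samples $\sigma^1,\dots,\sigma^N$ from $\mu$, independently of the row. Let $\mathcal E$ be the event that their pairwise distances exceed $\delta n$. Then $\PP(\mathcal E^c)\le N^2e^{-\beta n/2}=o(1)$. Given a row with $Y>y$, all samples satisfy $h<2$ with probability at least $(1-e^{-y})^N\ge1/16$. Thus
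\[
 \PP(Y>y)\le32\,\PP\bigl(\mathcal E,\ \max_jh(\sigma^j)<2\bigr).
\]
Let $\rho$ be the minimum, over pairs of samples, of the sum of $u_l^2$ over the coordinates $l$ where they disagree. Given $s$ and the samples, Sudakov's inequality shows that $\max_jh(\sigma^j)$ has mean at least $c\sqrt{\rho y}$. This maximum is a $1$-Lipschitz function of $\gamma$, so Gaussian concentration gives
\begin{equation}\label{eq:rho}
 \PP(Y>y)\le C\,\EE\bigl[e^{-c\rho y}\ind_{\mathcal E}\bigr].
\end{equation}

We bound $\rho$ in two ways. Fix samples in $\mathcal E$. By Chernoff's bound, except with probability $N^2e^{-cd}$, every disagreement set contains at least $\delta d/2$ large entries and $\norm s^2\le3d$. In that case $\rho\ge\delta/6$. So $\PP(Y>y)\le Ce^{-cy}+Ce^{2y-cd}$. Using this for $y$ up to a small multiple of $d$, and monotonicity beyond, we get
\begin{equation}\label{eq:tail}
 \PP(Y>y)\le Ce^{-c\min\{y,d\}}\qquad\text{for all }y\ge0.
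\end{equation}

If $\varepsilon>0$, then also $\rho\ge\delta\varepsilon^4/\norm s^2$ on $\mathcal E$. Since $\EE\norm s^{12}\le Cd^6$, \eqref{eq:rho} gives $\PP(Y>y)\le C(d/(\varepsilon^4y))^6$. This extends to all $y\ge1$ because $Y\le n+1$. Hence, whether or not $\varepsilon>0$,
\[
 \EE Y^4\le C\min\{n,d/\varepsilon^4\}^4\le Cd^4e^{8L}.
\]
By Cauchy--Schwarz and \eqref{eq:tail}, $\EE[Y^2\ind\{Y>d\}]\le Cd^2e^{4L-cd}$. This is exponentially small in $d$, since $d/L\to\infty$. The range $y<Y\le d$ is handled by integrating \eqref{eq:tail}.
\end{proof}

The next lemma turns this bound into estimates for arbitrarily small changes of the margin.

\begin{lemma}\label{lem:margin}
For every spread $\mu$, every $i$, all $x\le x'\le1$ and all $\theta\in(0,1)$,
\begin{align}
 \EE[F(x)-F(x')]&\le C(x'-x),\label{eq:m1}\\
 \EE\bigl[F(-x_i)-F(\min\{2x_i,1\})\bigr]+\EE x_i&\le C\sqrt d/n,\label{eq:m2}\\
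 \EE\bigl[\phi(\min\{1,\mu(h\ge-\theta)+\theta\})-F(0)\bigr]&\le C(\theta^c+e^{-cd}).\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $(h(\sigma))_\sigma$ is any Gaussian vector with means in $[-1,1]$ and a common variance in $[1/2,1]$. We claim that
\begin{equation}\label{eq:mono}
 \EE[F(x)-F(x')]\le C(x'-x)\,\EE[F(1)-F(2)]\le C(x'-x)\,\EE Y.
\end{equation}
Merge the configurations whose values of $h$ coincide almost surely, adding their masses. The remaining values are almost surely distinct, and
\[
 F(x)-F(x')=\sum_\sigma J_\sigma\ind\{x\le h(\sigma)<x'\},\qquad J_\sigma=\phi(M_\sigma+\mu(\sigma))-\phi(M_\sigma),
\]
where $M_\sigma=\mu(\{\tau:h(\tau)>h(\sigma)\})$. Fix $\sigma$ and write $h(\tau)=a_\tau h(\sigma)+W_\tau$, with $(W_\tau)_\tau$ independent of $h(\sigma)$. Since the variances are equal, $a_\tau\le1$. So for fixed $W$, the mass $M_\sigma$ is nonincreasing in $h(\sigma)$. By concavity of $\phi$, the function $f_\sigma(t)=\EE[J_\sigma\mid h(\sigma)=t]$ is nondecreasing. The density of $h(\sigma)$ is at most $1$ everywhere and at least $c$ on $[1,2]$. Therefore
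\[
 \EE[J_\sigma\ind\{x\le h(\sigma)<x'\}]\le(x'-x)f_\sigma(1)\le C(x'-x)\,\EE[J_\sigma\ind\{1\le h(\sigma)<2\}].
\]
Summing over $\sigma$ proves \eqref{eq:mono}. Applying it conditionally on $s$ and using Lemma~\ref{lem:tail} gives \eqref{eq:m1}.

For \eqref{eq:m2}, condition on $s$ and $\gamma_i$. If $0<x_i\le1$, then $u_i\le1/2$ and $|u_i\gamma_i|\le1/2$, so \eqref{eq:mono} applies. If $x_i>1$, the difference of the two values of $F$ is at most $Y\le x_iY$. So the left side of \eqref{eq:m2} is at most $C\,\EE[x_i(1+Y)]$. Moreover,
\[
 \EE[u_i^2\mid s_i=1]\le\EE\,\frac1{1+\mathrm{Bin}(n-1,d/n)}\le\frac1d.
\]
Cauchy--Schwarz conditionally on $s_i=1$, together with Lemma~\ref{lem:tail}, gives $\EE[x_i(1+Y)]\le C(d/n)d^{-1/2}$.

For \eqref{eq:m3}, we have $\phi(\min\{1,\mu(h\ge-\theta)+\theta\})-F(-\theta)\le\min\{Y,\theta e^Y\}$. Split according to whether $Y\le\frac12\log(1/\theta)$ and apply Lemma~\ref{lem:tail}. Then bound $\EE[F(-\theta)-F(0)]$ by \eqref{eq:m1}.
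\end{proof}

We now pass to partition functions. Write $\log_\beta z=\max\{\log z,\beta n\}$. For $w:\mathbb R\to[0,1]$, let
\[
 Z_w=\sum_{\tau\in\Sigma_n}\prod_{a\le m}w(h_a(\tau)),\qquad Z_+=\bigl|\{\tau:\ h_a(\tau)\ge-x_{a1}\text{ for all }a\}\bigr|.
\]
The joint law of the instance and a uniformly random solution is the measure
\[
 \QQ(\mathcal A)=\sum_{\sigma\in\Sigma_n}\EE\Bigl[\frac{\ind\{\sigma\in S(G),\ (G,\sigma)\in\mathcal A\}}{Z(G)}\Bigr],
\]
with $0/0=0$. Its total mass is $\PP(Z>0)$.

\begin{proposition}\label{prop:Z}
Let $\theta\in(0,1)$, and let $w:\mathbb R\to[0,1]$ be measurable with $\ind_{[0,\infty)}\le w\le\ind_{[-\theta,\infty)}+\theta$. Then
\begin{gather}
 \EE[\log_\beta Z_w-\log_\beta Z]\le Cn(\theta^c+e^{-cd}),\label{eq:Zw}\\
 \EE[\log_\beta Z_+-\log_\beta Z]\le C\sqrt d,\qquad \operatorname{Var}(\log_\beta Z)\le Cn.\label{eq:Zplus}
\end{gather}
Moreover, for all $a$, $i$ and $\eta\in(0,1]$,
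\begin{equation}\label{eq:slack}
 \QQ\bigl(Z>e^{\beta n},\ h_a(\sigma)<\eta\bigr)\le C\eta,\qquad
 \QQ\bigl(Z>e^{\beta n},\ h_a(\sigma)<2x_{ai}\bigr)\le C\sqrt d/n.
\end{equation}
\end{proposition}

\begin{proof}
Change the weights of the rows one at a time. Let $Z'\le2^n$ be the partition function of the other rows. If $Z'\le e^{\beta n}$, the truncated logarithm does not change. Otherwise the normalized weights of the other rows form a spread measure $\mu$, independent of the row being changed. The function $q\mapsto\log_\beta(Z'q)$ is constant for $q\le e^{-n}$, so its derivative is at most $2\phi'(q)$. The two bounds on expectations now follow from \eqref{eq:m3} and \eqref{eq:m2}.

In the same way, deleting a row changes $\log_\beta Z$ by at most $2Y$. The variance bound follows from the Efron--Stein inequality and Lemma~\ref{lem:tail}.

For \eqref{eq:slack}, let $\mu$ be uniform on the solutions of the rows other than $a$. On $\{Z>e^{\beta n}\}$ it is spread, and $\mu(h_a\ge0)\ge e^{-n}$. For $x\ge0$, the fraction of solutions with $h_a<x$ is then
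\[
 \frac{\mu(h_a\ge0)-\mu(h_a\ge x)}{\mu(h_a\ge0)}\le2\bigl(F(0)-F(x)\bigr).
\]
Apply \eqref{eq:m1} and \eqref{eq:m2}, noting that $\PP(2x_i>1)\le2\EE x_i$.
\end{proof}

\begin{lemma}\label{lem:many}
If $\alpha<\alpha_\star$, there is $\beta\in(0,1/2)$ such that $\PP(Z>e^{\beta n})\to1$.
\end{lemma}

\begin{proof}
Take $\alpha<\alpha'<\alpha_\star$ and $\beta=(\alpha'-\alpha)/6$. With standard Gaussian disorder, each new constraint halves the expected number of solutions. So the probability that $Z\le e^{3\beta n}$ at density $\alpha$ while a solution remains at density $\alpha'$ is at most $e^{3\beta n}2^{1-6\beta n}=o(1)$. Hence $Z>e^{3\beta n}$ with high probability for Gaussian disorder.

Return to two-scale disorder. Let $w$ be smooth and nondecreasing, equal to $\theta$ on $(-\infty,-\theta]$ and to $1$ on $[0,\infty)$. By \eqref{eq:Zw}, we can fix $\theta$ so that $\EE\log_\beta Z\ge\EE\log_\beta Z_w-\beta n$ for large $n$. For a matrix $A$ with rows $A_a$, let
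\[
 \Psi(A)=\log\Bigl(e^{\beta n}+\sum_\tau\prod_aw(\ip{A_a}{\tau})\Bigr).
\]
Put $v=\EE\norm s^2\ge d$. Then $\ip{g_a}{\tau}/\sqrt v=\varrho_ah_a(\tau)$ with $\varrho_a=\norm{s_a}/\sqrt v$, and $\EE|\varrho_a-1|\le\EE|\varrho_a^2-1|\le v^{-1/2}$. Since $\log w$ is smooth and constant on each side of $[-\theta,0]$, we have $|\log w(\varrho y)-\log w(y)|\le C_\theta|\varrho-1|$ for all $y$ and all $\varrho\ge0$. It follows that $\EE\log_\beta Z_w=\EE\Psi(G/\sqrt v)+o(n)$.

The third derivative of $\Psi$ in any one entry is bounded by a constant $C_\theta$. The entries of $G/\sqrt v$ have mean zero, variance $1/n$ and third absolute moment at most $C/(n\sqrt v)$. Replace them one at a time by centered Gaussians of variance $1/n$. By Taylor's formula, this changes $\EE\Psi$ by $O(n/\sqrt d)=o(n)$ in total. For Gaussian entries, $\EE\Psi\ge(3\beta-o(1))n$ by the first paragraph. Thus $\EE\log_\beta Z\ge(2\beta-o(1))n$, and the variance bound in \eqref{eq:Zplus} finishes the proof.
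\end{proof}

This proves the lower bound on $Z$ in Theorems~\ref{thm:sparse} and~\ref{thm:two}.

\section{Failure of strong freezing for symmetric laws}

In the first two subsections the disorder is two-scale and satisfies \eqref{eq:standing}, with $d=o(L^2)$ and $\alpha<\alpha_\star$. We take $\beta$ from Lemma~\ref{lem:many}, so that $\QQ(Z>e^{\beta n})\to1$. Put $\lambda=(L\sqrt d)^{1/2}$. Then $\sqrt d\ll\lambda\ll L\le\log n$.

\subsection{Free coordinates by switching}

Let $\sigma$ be a solution. The entry $(a,i)$ is \emph{blocking} if $h_a(\sigma)<2x_{ai}$. Only large entries can be blocking. A coordinate is \emph{free} if its column has no blocking entry, and $I=I(G,\sigma)$ is the set of free coordinates.

\begin{proposition}\label{prop:free}
We have $\QQ(|I|\le ne^{-4\lambda})\to0$.
\end{proposition}

\begin{proof}
Call the entry $(a,j)$ \emph{spare} if it is small and $|\gamma_{aj}|\le1$. Let $B_a$ and $P_a$ be the numbers of blocking and spare entries in row $a$. With $M=ne^{-4\lambda}$, define
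\begin{align*}
 \mathcal B&=\Bigl\{\sigma\in S,\ \sum_aB_a\le\lambda n,\ \min_aP_a\ge n/2\Bigr\},\\
 \mathcal A&=\mathcal B\cap\{Z_+\le e^\lambda Z,\ |I|\le M\},\qquad
 \mathcal A'=\mathcal B\cap\{1\in I,\ |I|\le M+1\}.
\end{align*}
By \eqref{eq:Zplus}, \eqref{eq:slack} and Markov's inequality, the bounds $Z_+\le e^\lambda Z$ and $\sum_aB_a\le\lambda n$ fail with $\QQ$-measure $O(\sqrt d/\lambda)+o(1)=o(1)$. The bound on $P_a$ holds with high probability by Chernoff's bound, since $\PP(|\gamma|\le1)>2/3$ and $d=o(n)$. It remains to show that $\QQ(\mathcal A)\to0$.

Fix $\sigma$. For $\mathbf j=(j_a)_{a\le m}\in[n]^m$, let $T_{\mathbf j}G$ be obtained by exchanging, in each row $a$, the pairs
\[
 (s_{a1},\sigma_1\gamma_{a1})\qquad\text{and}\qquad(s_{aj_a},\sigma_{j_a}\gamma_{aj_a}).
\]
The map $T_{\mathbf j}$ is an involution, and it preserves the law of $G$ and each $h_a(\sigma)$. Blocking and spare entries keep their status when they move, so $\mathcal B$ is preserved as well.

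On $\mathcal B$, define a probability distribution $\pi(G,\cdot)$ on $[n]^m$ with independent coordinates. If $(a,1)$ is not blocking, then $j_a=1$. Otherwise $j_a$ is the position of a uniformly chosen spare entry of row $a$.

Suppose that $(G,\sigma)\in\mathcal A$ and $\pi(G,\mathbf j)>0$. The exchange removes all blocking entries from column $1$, and removes none from any other column. So $(T_{\mathbf j}G,\sigma)\in\mathcal A'$. In a row with $j_a\ne1$, it changes each $h_a(\tau)$ by at most
\[
 2u_{a1}|\gamma_{a1}|+2u_{aj_a}|\gamma_{aj_a}|\le x_{a1}.
\]
Hence $Z(T_{\mathbf j}G)\le Z_+(G)\le e^\lambda Z(G)$. Therefore
\begin{align*}
 \QQ(\mathcal A)&=\sum_{\sigma,\mathbf j}\EE\Bigl[\frac{\ind_{\mathcal A}(G,\sigma)\,\pi(G,\mathbf j)}{Z(G)}\Bigr]
 \le e^\lambda\sum_{\sigma,\mathbf j}\EE\Bigl[\frac{\ind_{\mathcal A'}(T_{\mathbf j}G,\sigma)\,\pi(G,\mathbf j)}{Z(T_{\mathbf j}G)}\Bigr]\\
 &=e^\lambda\sum_\sigma\EE\Bigl[\frac{\ind_{\mathcal A'}(G,\sigma)}{Z(G)}\sum_{\mathbf j}\pi(T_{\mathbf j}G,\mathbf j)\Bigr].
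\end{align*}
The inner sum factorizes over the rows. In row $a$, the choice $j_a=1$ contributes at most $1$. A choice $j_a\ne1$ contributes only if $(a,j_a)$ is blocking in $G$, and then it contributes at most $1/P_a$. So on $\mathcal B$ the inner sum is at most $\prod_a(1+2B_a/n)\le e^{2\lambda}$.

Finally, $\QQ$ is invariant under permutations of the coordinates, so $\QQ(\mathcal A')\le\QQ(1\in I,\ |I|\le M+1)\le(M+1)/n$. Thus $\QQ(\mathcal A)\le e^{-\lambda}+e^{3\lambda}/n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(b)]
Here $\varepsilon=0$ and $L=\log n$. With high probability no row vanishes. Flipping a free coordinate $i$ then lowers each $h_a(\sigma)$ by at most $x_{ai}\le h_a(\sigma)/2$, and so gives another solution. Apply Proposition~\ref{prop:free}, noting that $e^{4\lambda}=n^{o(1)}$.
\end{proof}

\subsection{Sphere packing}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
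Put
\[
 t=e^{-(1-\zeta)L},\qquad k=\lceil tn\rceil,\qquad\eta=te^{-\zeta L/4},\qquad k'=\lceil ke^{-\zeta L/4}\rceil.
\]
Since $tn\ge n^\zeta$, we have $k\le2tn$ and $k'=o(k)$. Write $\sigma^D$ for $\sigma$ with the coordinates in $D$ flipped.

We first control the small entries for all $\sigma$ and $D$ at once. For $|D|=k$, let $V_a(\sigma,D)$ be the sum of $g_{ai}\sigma_i$ over the small entries $(a,i)$ with $i\in D$. Given the scales, these are independent centered Gaussians of variance at most $k\varepsilon^2/n\le2te^{-L}$. Thus $\PP(|V_a|>\eta/4)\le2\exp(-e^{\zeta L/2}/64)$. The probability that some pair $(\sigma,D)$ has $k'$ rows with $|V_a|>\eta/4$ is therefore at most
\begin{equation}\label{eq:small}
 2^k\binom nk\binom m{k'}2^{k'}\exp\bigl(-k'e^{\zeta L/2}/64\bigr)\le\exp\bigl(CkL-ke^{\zeta L/4}/64\bigr)\to0.
\end{equation}

Now let $\sigma$ be a solution with $|I|>ne^{-4\lambda}$, and let $D$ be a uniformly random $k$-subset of $I$. Row $a$ accepts $\sigma^D$ unless one of the following occurs:
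\begin{itemize}
\item[(i)] the row has no large entry;
\item[(ii)] $h_a(\sigma)<\eta$;
\item[(iii)] the row has two or more large entries in $D$;
\item[(iv)] $|V_a(\sigma,D)|>\eta/4$.
\end{itemize}
Indeed, if none occurs, then $\norm{s_a}\ge1$, so the small entries lower $h_a$ by at most $\eta/2\le h_a(\sigma)/2$. The large entry in $D$, if there is one, lowers it by at most $h_a(\sigma)/2$.

The expected number of rows of type (i) is at most $me^{-d}=o(k)$. By \eqref{eq:slack}, the expected number of type (ii) on $\{Z>e^{\beta n}\}$ is at most $Cn\eta=o(k)$. A row has on average at most $d^2$ pairs of large entries, and a given pair lies in $D$ with probability at most $(2te^{4\lambda})^2$. So the expected number of type (iii) is at most $Cnt^2e^{8\lambda}d^2=o(k)$. By \eqref{eq:small}, with high probability there are fewer than $k'$ rows of type (iv).

Fix $\omega>0$. Call a solution \emph{good} if at least $e^{kL/3}$ configurations at distance $k$ from it violate at most $\omega k$ constraints each. For the solutions considered above, $\frac12\binom{|I|}k\ge\frac12(|I|/k)^k\ge e^{kL/3}$. Markov's inequality and Proposition~\ref{prop:free} then show that $\QQ(\sigma\text{ is good})\to1$.

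Let $w$ equal $1$ on $[0,\infty)$ and $\theta=e^{-AL}$ elsewhere. If the constant $A$ is large, the right side of \eqref{eq:Zw} is at most $Cne^{-L}=o(k)$. So $Z_w\le e^kZ$ with high probability. Choose $\omega=1/(6A)$. The ball of radius $k$ around a good solution then contributes at least $e^{kL/3}\theta^{\omega k}=e^{kL/6}$ to $Z_w$. For solutions isolated up to distance $2k$, these balls are disjoint. Hence, with high probability, the good solutions that are isolated up to distance $2k$ make up at most an $e^{k-kL/6}=o(1)$ fraction of $S$. This proves that $R_{2k}\to1$ in probability.
\end{proof}

\subsection{Completing the proofs of Theorems~\ref{thm:variance} and~\ref{thm:p}}

Start from $n_0=b_0=1$. We will choose increasing integers $n_j$ and numbers $0<\varepsilon_j\le2^{-j}/b_{j-1}$ inductively, and put
\[
 b_j=\frac{b_{j-1}\sqrt{n_j}}{\varepsilon_j},\qquad L_j=\log\min\{n_j,\varepsilon_j^{-2}\},\qquad d_j=L_j^{3/2}.
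\]
We always take $n_j$ so large that $d_j/n_j\le2^{-j-1}n_{j-1}^{-3}$. Let $X=b\gamma$, where $\gamma$ is standard Gaussian and $b$ is independent of it, with $\PP(b=b_j)=d_j/n_j$ for $j\ge1$ and the remaining mass at $1$. Let $\mathcal N=\{n_j:j\ge1\}$.

In dimension $n=n_j$ we have $\PP(b>b_j)\le n^{-3}$, so with high probability no entry of $G$ has $b>b_j$. Conditionally on this, the entries are still i.i.d. The values of $b/b_j$ other than $1$ lie in
\[
 [1/b_j,\ b_{j-1}/b_j]\subseteq[\varepsilon_j^2/\sqrt n,\ \varepsilon_j/\sqrt n].
\]
So $G/b_j$ is two-scale with parameters $((1+o(1))d_j,\varepsilon_j)$. Since $1\ll L_j\ll d_j\ll L_j^2$, Lemma~\ref{lem:many} and Theorem~\ref{thm:two}(b) apply. It remains to control the moments.

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
We may assume that $\psi(x)\ge x$, so that $\EE\psi(|X|)<\infty$ implies integrability. Put $\varepsilon_j=2^{-j}/b_{j-1}$. For $n_j\ge\varepsilon_j^{-2}$, neither $d_j$ nor $b_j^2/n_j$ depends on $n_j$. By dominated convergence,
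\[
 \frac{d_j}{n_j}\,\EE\psi(b_j|\gamma|)=d_j\,\frac{b_j^2}{n_j}\cdot\frac{\EE\psi(b_j|\gamma|)}{b_j^2}\longrightarrow0\qquad\text{as }n_j\to\infty.
\]
Choose $n_j$ so that this is at most $2^{-j}$. Then $\EE\psi(|X|)<\infty$. Theorem~\ref{thm:two}(b) with $\zeta=1/4$ gives $r=2\lceil n_je^{-3L_j/4}\rceil=o(n_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p}(b)]
Put $\varepsilon_j=b_{j-1}n_j^{1/2-1/p}\log^2n_j$, so that $b_j=n_j^{1/p}/\log^2n_j$. Take $n_j$ so large that $\varepsilon_j\le2^{-j}/b_{j-1}$ and $\log n_j\ge\max\{b_{j-1},4^j\}$. Then $b_j^pd_j/n_j\le(\log n_j)^{3/2-2p}\le2^{-j}$, so $\EE|X|^p<\infty$. Moreover $L_j=(2/p-1+o(1))\log n_j$. The radius in Theorem~\ref{thm:two}(b) is therefore $n^{2-2/p+\zeta(2/p-1)+o(1)}$, which is at most $n^{2-2/p+\zeta}$ for large $n\in\mathcal N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:giant}}\label{sec:giant}

We use large entries that lie on a lattice and have a slightly negative mean. Centering them shifts each constraint by an amount proportional to the magnetization $\bar\sigma=n^{-1}\sum_i\sigma_i$. For a typical solution, this shift places the boundary of the half-space between two lattice points, out of reach of the small entries.

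\subsection{The law}

For $n=n_j$, put $\ell=\log n$, $d=\ell^2$, $\Lambda=\lceil\ell^3\rceil$ and $b_j=\sqrt n\,\ell^5$. Let $\xi^{(j)}$ equal $1$ with probability $d/n$, equal $-\Lambda$ with probability $(d+\frac12)/(\Lambda n)$, and vanish otherwise. Its mean is $-1/(2n_j)$. Take these variables independent, and set
\[
 X=\sum_{j\ge1}b_j\Bigl(\xi^{(j)}+\frac1{2n_j}\Bigr).
\]
The $j$th term has $L^p$ norm at most $n_j^{1/2-1/p}(\log n_j)^{O(1)}$. If $n_j$ grows fast enough, the series converges in $L^p$ for every $p<2$, and $\EE X=0$. Fast growth also ensures three properties at $n=n_j$:
\begin{itemize}
\item the sum of the earlier terms is bounded by $\sqrt\ell$ in absolute value;
\item all later $\xi^{(l)}$ vanish with probability at least $1-n^{-3}$;
\item $\sum_{l>j}b_l/(2n_l)\le b_j/(4n)$.
\end{itemize}
By the second property we may set the later $\xi^{(l)}$ to zero in every entry of $G$. Writing $\xi$ for the matrix of the variables $\xi^{(j)}$, we then have
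\begin{equation}\label{eq:decomp}
 \ip{g_a}{\sigma}/b_j=\ip{\xi_a}{\sigma}+\vartheta\bar\sigma+W_a(\sigma),\qquad \PP(|W_a(\sigma)|\ge x)\le2e^{-x^2\ell^9/2}.
\end{equation}
Here $\vartheta\in[1/2,3/4]$ is deterministic. The $W_a$ come from the earlier terms, and are independent of each other and of $\xi$. The tail bound is Hoeffding's inequality.

Call a column \emph{heavy} if it contains an entry $-\Lambda$ of $\xi$, and \emph{light} otherwise. By Chernoff's bound, the following hold with high probability, with $C=C(\alpha)$. Each row of $\xi$ has between $d/2$ and $2d$ ones, of which at most $C\ell$ lie in heavy columns. Each row and each column has at most $Cd$ nonzero entries. There are at most $Cn/\ell$ heavy columns. We work on this event.

Let $S_0=S(\xi)$. Let $\sigma^*$ equal $-1$ on heavy columns and $+1$ on light columns, so that $\sigma^*\in S_0$. Raising a light coordinate never violates a row of $\xi$. We also use the following observation.
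\begin{itemize}
\item[$(\dagger)$] Suppose that $\sigma$ satisfies row $a$ of $\xi$. If $\tau\le\sigma$ on the heavy columns, and $\tau=+1$ on the light columns in the support of the row, then $\tau$ satisfies the row.
\end{itemize}
Indeed, the entries $-\Lambda$ contribute a multiple of $\Lambda>2d$ to $\ip{\xi_a}{\sigma}$, so their contribution is nonnegative. It is no smaller at $\tau$, where the ones contribute at least $d/2-2C\ell>0$.

\subsection{Completing the proof}

\emph{Step 1: most points of $S_0$ are magnetized.}
Let $\sigma$ equal $-1$ on heavy columns, and have independent coordinates of mean $\ell^{-1/3}$ on light columns. By Hoeffding's inequality, it violates a given row of $\xi$ with probability at most $\exp(-c\ell^{4/3})$. So it lies in $S_0$ with probability $1-o(1)$. The atoms of its law are at most $2^{-n+o(n)}$, and hence $|S_0|=2^{n-o(n)}$.

On the other hand, fix $\sigma$ with $\bar\sigma\le1/\ell$ and consider an unconditioned row of $\xi$. It has no entry $-\Lambda$ with probability $1-o(1)$. The contribution of its ones has mean at most $\sqrt d$ and variance $(1-o(1))d$. By the Berry--Esseen theorem, the row accepts $\sigma$ with probability at most $0.9$. The expected number of such $\sigma$ in $S_0$ is thus at most $2^n(0.9)^m$. So with high probability, $S_1=\{\sigma\in S_0:\bar\sigma>1/\ell\}$ contains a $1-o(1)$ fraction of $S_0$.

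\emph{Step 2: most points of $S_1$ are joined to $\sigma^*$ within $S(G)$.}
Starting from $\sigma\in S_1$, raise the light coordinates to $+1$ one at a time, and then lower the heavy coordinates to $-1$ one at a time. The path stays in $S_0$, by $(\dagger)$ during the second phase. Its magnetization increases in the first phase and is $1-o(1)$ in the second, so the path stays in $S_1$. It depends only on $\sigma$ and $\xi$.

By \eqref{eq:decomp}, a point $\tau\in S_1$ lies in $S(G)$ unless $W_a(\tau)<-1/(2\ell)$ for some $a$. Given $\xi$, the path therefore leaves $S(G)$ with probability at most $2m(n+1)e^{-\ell^7/8}=o(1)$. By Markov's inequality, with high probability the cluster of $\sigma^*$ in $S(G)$ contains a $1-o(1)$ fraction of $S_0$.

\emph{Step 3: few solutions lie outside $S_0$.}
Suppose that $\sigma$ violates exactly $v\ge1$ rows of $\xi$. In these rows $\ip{\xi_a}{\sigma}\le-1$, so $\sigma\in S(G)$ requires $W_a(\sigma)\ge1/4$ in each of them. Given $\xi$, this has probability at most $(2e^{-\ell^9/32})^v$.

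We count such $\sigma$ by repairing them. First make $\sigma$ agree with $\sigma^*$ on the supports of the violated rows. Then, in every row that meets one of these supports, set all light coordinates of its support to $+1$. The violated rows are now satisfied. The other rows meeting those supports are satisfied by $(\dagger)$. In all remaining rows, only light coordinates were raised. So we reach $S_0$ after at most $Cd^3v=C\ell^6v$ changes, and there are at most $|S_0|e^{C\ell^7v}$ such $\sigma$. Therefore
\[
 \EE\bigl[\,|S(G)\setminus S_0|\bigm|\xi\bigr]\le|S_0|\sum_{v\ge1}\bigl(2e^{C\ell^7-\ell^9/32}\bigr)^v=o(|S_0|).
\]
The three steps show that, with high probability, $Z=(1+o(1))|S_0|=2^{n-o(n)}$ and the cluster of $\sigma^*$ contains a $1-o(1)$ fraction of $S(G)$. This proves Theorem~\ref{thm:giant} with $\mathcal N=\{n_j:j\ge1\}$. \qed

\end{document}
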